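# Uniqueness of Weighted Interior-Point Paths in Semidefinite Programming: the Exact Weight Sets, and Arbitrary Weights near Generic Optima

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted interior-point path in semidefinite programming (SDP) is specified by a positive definite weight and a symmetrization of the complementarity condition. For the two square-root and the two Cholesky symmetrizations, the path is known to be well defined for weights close to a multiple of the identity and, in one case, for diagonal weights. For each of these four maps we determine the exact set of weights for which the path exists and is unique in every SDP satisfying the usual solvability assumptions. For the Cholesky maps, membership is decided by one semidefiniteness test. For the square-root maps it is described by an infinite family of such tests. We then show that, for any independent constraint matrices and almost all right-hand sides and costs with solvable optimality conditions, every positive definite weight defines a unique path for all sufficiently small values of the path parameter. For three of the maps this range of parameters does not depend on the condition number of the weight. For the fourth it does, and we find the optimal exponent.

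**Keywords:** semidefinite programming, interior point methods, weighted central path, nondegeneracy

## 1 INTRODUCTION

In linear programming every positive weight vector defines a weighted central path. In semidefinite programming the matter depends on how the product of the primal and dual matrices is symmetrized, and most existence theorems restrict the weight. This paper determines which restrictions are necessary.

### 1.1 Semidefinite programming problems

Let $n\ge2$. We write $S^n$ and $L^n$ for the spaces of symmetric and lower triangular $n\times n$ matrices, and $S^n_{++}$ for the positive definite cone. We put $X\bullet Y=\operatorname{tr}(X^TY)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\kappa(W)=\lambda_{\max}(W)/\lambda_{\min}(W)$.

Given $A_1,\dots,A_m,C\in S^n$ and $b\in R^m$, let $\mathcal A X=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*y=\sum_i y_iA_i$. The problem $\min\{C\bullet X:\mathcal AX=b,\ X\succeq0\}$ and its dual have the optimality conditions

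$$\mathcal AX=b,\qquad \mathcal A^*y+S=C,\qquad XS=0,\qquad X,S\succeq0. \tag{1}$$

The solution set of (1) is convex. We call $(b,C)$ *strictly feasible* if the two linear equations have a solution with $X,S\succ0$.

### 1.2 Symmetrizations and weighted paths

For $X,S\succ0$ let $L_X,Z_S\in L^n$ be the matrices with positive diagonal such that $X=L_XL_X^T$ and $S=Z_S^TZ_S$. The five symmetrizations considered in [12] are $\Phi_1(X,S)=(XS+SX)/2$ and

$$\begin{aligned}
\Phi_2(X,S)&=X^{1/2}SX^{1/2}, & \Phi_4(X,S)&=(X^{1/2}S^{1/2}+S^{1/2}X^{1/2})/2,\\
\Phi_3(X,S)&=L_X^TSL_X, & \Phi_5(X,S)&=(Z_SL_X+L_X^TZ_S^T)/2 .
\end{aligned}$$

Put $\phi_j(\mu)=\mu$ for $j\le3$ and $\phi_j(\mu)=\sqrt\mu$ for $j=4,5$. For fixed $\Delta b$, $\Delta C$ and a weight $W\succ0$, the weighted path is defined by

$$\mathcal AX=b+\mu\Delta b,\quad \mathcal A^*y+S=C+\mu\Delta C,\quad \Phi_j(X,S)=\phi_j(\mu)W,\quad X,S\succ0. \tag{2}$$

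We use the following assumptions.

(A1) $A_1,\dots,A_m$ are linearly independent.

(A2) The conditions (1) have a solution.

(A3) The pair $(b+\mu_0\Delta b,\,C+\mu_0\Delta C)$ is strictly feasible for a given $\mu_0>0$.

Assumption (A1) is in force throughout.

### 1.3 Motivation and goal

Trnovská [12, Theorem 2] proved that (2) has exactly one solution for every $\mu\in(0,\mu_0]$ and every $W$ in a certain set $\mathcal W_j$. Her assumptions are (A1), (A2) and the solvability of (2) at $\mu_0$ for one weight in $\mathcal W_j$, which implies (A3). The sets are as follows:

- $\mathcal W_1=S^n_{++}$.
- For $j=2,3$ one needs $\kappa(W)<3+2\sqrt2$. For $j=3$ one may take diagonal weights instead.
- For $j=4,5$ the bound on $\kappa(W)$ is about $1.29$.

The case $j=1$ goes back to Monteiro and Pang [8] (see also [11]) and leaves no room for more weights. From now on $j\in\{2,3,4,5\}$.

For these maps, weights near multiples of $I$ were treated by Monteiro and Zanjácomo [10], and diagonal Cholesky weights by Chua [4]. The limiting behavior of weighted paths is studied in [6, 13] and, for $j=1$, in the recent paper [7]. Necessary and sufficient conditions for the related problem of the existence of search directions appear in [14].

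We prove two theorems.

**Theorem 1** replaces $\mathcal W_j$ by the largest possible set $\mathcal U_j$. Under (A1)–(A3), every weight in $\mathcal U_j$, boundary weights included, gives a unique solution for all $\mu\in(0,\mu_0]$. For every other weight there is a problem with one constraint in which uniqueness fails for all $\mu>0$.

**Theorem 2** shows that failure for arbitrarily small $\mu$ requires exceptional data. Suppose that (1) has a unique, strictly complementary solution and, for $j=3,5$, that one minor of the primal solution is nonzero. This holds for almost all $(b,C)$ satisfying (A2). Then *every* $W\succ0$ gives a unique solution of (2) for all small $\mu$. The admissible range of $\mu$ depends on the data, and we do not estimate that dependence.

## 2 PRELIMINARIES

For $p\in R^n_{++}$ and $M\in S^n$ define

$$(T_pM)_{ik}=\frac{p_k}{p_i+p_k}M_{ik}.$$

If $P=\operatorname{diag}(p)$, then $T_pM$ is the only matrix $U$ such that $U+U^T=M$ and $UP^{-1}$ is symmetric. Let $T_0M$ be the only $U\in L^n$ with $U+U^T=M$. Then $T_p\to T_0$ for $p=(1,t,\dots,t^{n-1})$ and $t\downarrow0$. We put $V_W=2T_0W$.

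If $U$ has real eigenvalues, then $\operatorname{tr}U^2\ge0$. This gives the following inequality, familiar from [9]:

$$2\|U\|_F^2\le\|U+U^T\|_F^2. \tag{3}$$

**Lemma 1** *For $X,W\succ0$ there is exactly one $S\succ0$ with $\Phi_j(X,S)=W$. Denote it by $\sigma_W(X)$. It is analytic in $(X,W)$, and*

$$\sigma_I(X)=X^{-1},\qquad \sigma_W(tX)=\sigma_W(X)/t\quad(t>0).$$

*Moreover, $\Phi_5(X,S)=W$ if and only if $\Phi_3(X,S)=V_W^TV_W$.*

*Proof.* Let $P=X^{1/2}$. For $j=2$ we have $S=P^{-1}WP^{-1}$, and for $j=3$ we have $S=L_X^{-T}WL_X^{-1}$. For $j=4$ we have $S=Q^2$, where $Q=2\int_0^\infty e^{-tP}We^{-tP}dt\succ0$ is the unique solution of $PQ+QP=2W$.

For $j=5$ the equation says $Z_SL_X=V_W$. Both sides are lower triangular with positive diagonal, so this is equivalent to $L_X^TSL_X=V_W^TV_W$. The remaining claims follow from these formulas. ∎

**Lemma 2** *Let $X,S\succ0$ and $\Phi_j(X,S)=W\succ0$.*

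*a) For $j=2,3$: $X\bullet S=\operatorname{tr}W$ and $\det X\det S=\det W$.*

*b) For $j=4,5$: $X\bullet S\le2\|W\|_F^2$ and $\det X\det S\ge\lambda_{\min}(W)^{2n}$.*

*Proof.* Part a) is immediate. For b) let $V=S^{1/2}X^{1/2}$ or $V=Z_SL_X$. Then $V$ has real eigenvalues, $V+V^T=2W$ and $X\bullet S=\|V\|_F^2$. So (3) gives the first bound, as in [12, Lemma 1]. For a unit vector $x$ we have $\|Vx\|\ge x^TVx\ge\lambda_{\min}(W)$. Since $\det X\det S=(\det V)^2$, the second bound follows. ∎

It is convenient to view (2) as a special case of the system

$$\mathcal AX=b',\qquad \mathcal A^*y+S=C',\qquad \Phi_j(X,S)=W,\qquad X,S\succ0. \tag{4}$$

Any two solutions of its linear equations satisfy

$$(X_1-X_2)\bullet(S_1-S_2)=0. \tag{5}$$

## 3 WEIGHTED CENTRAL PATH FOR ARBITRARY DATA

### 3.1 Sign of the Fréchet derivatives

For $W\in S^n$ define the quadratic forms

$$q_W(U)=\operatorname{tr}\big(WU(U+U^T)\big),\qquad U\in R^{n\times n},$$

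$$f_{W,p}(M)=(VM)\bullet T_p(VU+U^TV^T),\qquad M\in S^n,$$

where in the second line $V=2T_pW$ and $U=T_pM$. With $O$ ranging over the orthogonal matrices, put

$$\begin{aligned}
\mathcal U_3&=\{W\succ0:\ q_W\ge0\text{ on }L^n\},\\
\mathcal U_5&=\{W\succ0:\ V_W^TV_W\in\mathcal U_3\},\\
\mathcal U_2&=\{W\succ0:\ O^TWO\in\mathcal U_3\text{ for all }O\},\\
\mathcal U_4&=\{W\succ0:\ f_{O^TWO,\,p}\ge0\text{ on }S^n\text{ for all }O\text{ and all }p\in R^n_{++}\}.
\end{aligned}$$

The form $q_W$ is linear in $W$. Hence $\mathcal U_3$ is cut out of $S^n_{++}$ by one linear matrix inequality of order $n(n+1)/2$. The same inequality, applied to $V_W^TV_W$, decides membership in $\mathcal U_5$. The sets $\mathcal U_2$ and $\mathcal U_3$ are convex cones.

**Lemma 3** *A weight $W\succ0$ belongs to $\mathcal U_j$ if and only if $\dot X\bullet D\sigma_W(X)[\dot X]\le0$ for all $X\succ0$ and $\dot X\in S^n$.*

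*Proof.* Dots denote derivatives in the direction $\dot X$, with $S=\sigma_W(X)$.

Let $j=3$ and $L=L_X$. Write $\dot L=LU$. As $\dot X$ runs through $S^n$, the matrix $U$ runs through $L^n$, and

$$\dot X=L(U+U^T)L^T,\qquad \dot S=-L^{-T}(U^TW+WU)L^{-1}.$$

Thus $\dot X\bullet\dot S=-2q_W(U)$. The case $j=5$ follows by Lemma 1.

For $j=2$ the same computation holds with $P=X^{1/2}$ in place of $L$ and with $U=P^{-1}\dot P$. Here $P\succ0$ and $\dot P\in S^n$ are arbitrary. Such products are exactly the real diagonalizable matrices, since $R\Lambda R^{-1}=(RR^T)(R^{-T}\Lambda R^{-1})$ for diagonal $\Lambda$. Their closure is the set of matrices with real spectrum. By Schur's theorem this set is $\{OUO^T:U\in L^n\}$. Finally, $q_W(OUO^T)=q_{O^TWO}(U)$.

Let $j=4$. An orthogonal change of basis replaces $W$ by $O^TWO$ and makes $P=X^{1/2}=\operatorname{diag}(p)$. Put

$$Q=S^{1/2},\qquad V=QP,\qquad U=P^{-1}\dot P,\qquad M=U+U^T.$$

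Then $\dot X=PMP$, $V=2T_pW$ and $U=T_pM$. The matrix $\dot V=\dot QP+VU$ is skew-symmetric because $W$ is fixed. Since $\dot Q$ is symmetric, this gives $\dot QP=-T_p(VU+U^TV^T)$. Hence

$$\dot X\bullet\dot S=2\operatorname{tr}(M\,PQ\,\dot QP)=-2f_{W,p}(M).\qquad ∎$$

The next lemma gives explicit information about the sets. It is not needed for the two theorems.

**Lemma 4** *Let $W=(w_{ik})\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put $s_i=\sqrt{\lambda_i}$, $\tau=(s_1-s_n)^2$ and $e=(1,\dots,1)^T$.*

*a) If $w_{kk}\ge\sqrt2\sum_{i\le k\le l,\ i<l}|w_{il}|$ for every $k$, then $W\in\mathcal U_3$.*

*b) For $n=2$, $W\in\mathcal U_3$ if and only if $w_{12}^2(w_{11}+9w_{22})\le8w_{11}w_{22}^2$.*

*c) The inequality $\tau\le(s_{n-1}+s_n)^2$ is necessary for $W\in\mathcal U_2$. Together with $4\operatorname{diag}(\lambda)\succeq\tau(I-ee^T/n)$ it is sufficient.*

*d) If $W\in\mathcal U_2$, then $\kappa(W)\le7+4\sqrt3$. If $W\in\mathcal U_4$, then $O^TWO\in\mathcal U_5$ for all $O$, and $\kappa(W)\le3+2\sqrt2$.*

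*Proof.* a) Let $G\succeq0$ be supported on $J\times J$, where $J$ is an interval of indices. For $U\in L^n$ we have $(U^2)_{JJ}=(U_{JJ})^2$ and $(UU^T)_{JJ}\succeq U_{JJ}U_{JJ}^T$. Therefore $q_G(U)\ge q_{G_{JJ}}(U_{JJ})$.

Suppose that $G_{JJ}=\sqrt2I+E$ with $\|E\|\le1$, and put $M=U_{JJ}+U_{JJ}^T$. By (3),

$$q_{G_{JJ}}(U_{JJ})\ge\|M\|_F^2/\sqrt2-\|U_{JJ}\|_F\|M\|_F\ge0.$$

By hypothesis, $W$ is a nonnegative combination of such matrices $G$. Use $J=\{i,\dots,l\}$ for the entry $w_{il}$, and one-point intervals for what remains on the diagonal.

b) For $U=\begin{pmatrix}\alpha&0\\u&\gamma\end{pmatrix}$ we have

$$q_W(U)=2w_{11}\alpha^2+w_{12}(3\alpha+\gamma)u+w_{22}(u^2+2\gamma^2).$$

Minimizing over $\alpha$ and $\gamma$ gives the claim.

c) By the proof of Lemma 3, $W\in\mathcal U_2$ means that $q_W\ge0$ on all matrices with real spectrum. We may take $W=\operatorname{diag}(\lambda)$. For such matrices $\operatorname{tr}U^2-(\operatorname{tr}U)^2/n\ge0$. Subtracting $\tau/2$ times this quantity from $q_W(U)$ leaves

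$$\sum_{i<k}\big[\lambda_iU_{ik}^2+\lambda_kU_{ki}^2+(\lambda_i+\lambda_k-\tau)U_{ik}U_{ki}\big]+\frac12\Big[\sum_i(4\lambda_i-\tau)U_{ii}^2+\frac\tau n(\operatorname{tr}U)^2\Big].$$

The terms of the first sum are nonnegative because $(s_i-s_k)^2\le\tau\le(s_i+s_k)^2$. The last bracket is nonnegative by the matrix inequality.

Necessity is trivial for $n=2$. For $n\ge3$ take the matrix whose only nonzero entries are

$$U_{1n}=-1/U_{n1}=\sqrt{s_n/s_1},\qquad U_{n-1,n}=1/U_{n,n-1}=\sqrt{s_n/s_{n-1}}.$$

It is nilpotent, and $q_W(U)=(s_{n-1}+s_n)^2-\tau$.

d) Take $U$ as in b) with $u=1$ and $\alpha=\gamma=1/\sqrt8$, padded with zeros. The symmetric part of $U(U+U^T)$ has the nonzero eigenvalues $(3\pm2\sqrt3)/4$. For a suitable orthogonal conjugate of $U$, the inequality $q_W\ge0$ becomes $(3+2\sqrt3)\lambda_n\ge(2\sqrt3-3)\lambda_1$. This is the first bound.

As $T_p\to T_0$, we have $f_{W,p}(M)\to q_{V_W^TV_W}(T_0M)$, because $L^n$ is closed under multiplication. So $W\in\mathcal U_4$ implies $O^TWO\in\mathcal U_5$. Choose $O$ so that $O^TWO$ is block diagonal with first block proportional to $\begin{pmatrix}1&z\\z&1\end{pmatrix}$, where $z=(\lambda_1-\lambda_n)/(\lambda_1+\lambda_n)$. Part b), applied to $\begin{pmatrix}1+4z^2&2z\\2z&1\end{pmatrix}$, gives $z^2\le1/2$. This is the second bound. ∎

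Thus $\mathcal U_3$ contains dense weights with arbitrarily large condition numbers. For $n\ge3$ the condition number does not determine membership in $\mathcal U_2$ either. Indeed, for $\beta$ slightly above $9$, part c) admits $\operatorname{diag}(\beta,\dots,\beta,1)$ and excludes $\operatorname{diag}(\beta,1,\dots,1)$.

### 3.2 Boundedness and solvability

The following auxiliary lemma combines the usual boundedness estimate with a degree argument of the kind used for weighted complementarity problems in [3].

**Lemma 5** *Let $\mathcal D$ be the set of triples $(b',C',W)$ with $(b',C')$ strictly feasible and $W\succ0$.*

*a) If $(b',C',W)$ ranges over a compact subset of $\mathcal D$, the solutions of (4) form a compact subset of $S^n_{++}\times R^m\times S^n_{++}$.*

*b) The system (4) is solvable for every triple in $\mathcal D$.*

*Proof.* a) Consider solutions $(X_k,y_k,S_k)$ whose data converge in $\mathcal D$. Since $\mathcal A$ is onto, we can choose strictly feasible points $(\hat X_k,\hat y_k,\hat S_k)$ for these data that converge to a strictly feasible point for the limit data. By (5),

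$$X_k\bullet\hat S_k+\hat X_k\bullet S_k=X_k\bullet S_k+\hat X_k\bullet\hat S_k .$$

The right side is bounded by Lemma 2. Hence $X_k$ and $S_k$ are bounded, and so is $y_k$ by (A1). By Lemma 2 again, $\det X_k\det S_k$ stays away from zero. So every limit point is a solution of the limit system.

b) Let $\Pi$ be the orthogonal projection onto $\ker\mathcal A$, and let $W_t=(1-t)I+tW$. Solutions with weight $W_t$ correspond to the zeros of

$$F_t(X)=\Pi\big(C'-\sigma_{W_t}(X)\big)\qquad\text{on }\{X\succ0:\mathcal AX=b'\}.$$

The case $\ker\mathcal A=\{0\}$ is trivial. Otherwise, by a), all zeros for $t\in[0,1]$ lie in one compact subset of the domain. So the Brouwer degree of $F_t$ does not depend on $t$.

The map $F_0$ is the gradient of $C'\bullet X-\log\det X$ on this domain. Its only zero is the point of the ordinary central path, and the Hessian there is positive definite. The degree is therefore $1$, and $F_1$ has a zero. ∎

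### 3.3 The exact sets of weights

On the boundary of $\mathcal U_j$ the inequality of Lemma 3 need not be strict, so we cannot rely on the implicit function theorem. Analyticity takes its place.

**Lemma 6** *If $W\in\mathcal U_j$ and $X_0\ne X_1$ are positive definite, then*

$$(X_1-X_0)\bullet\big(\sigma_W(X_1)-\sigma_W(X_0)\big)<0.$$

*Proof.* Put $X_t=X_0+t(X_1-X_0)$ and $g(t)=(X_1-X_0)\bullet\sigma_W(X_t)$. On the interval $J=\{t:X_t\succ0\}$ the function $g$ is analytic, and it is nonincreasing by Lemma 3. Suppose that $g(1)=g(0)$. Then $g$ is constant on $[0,1]$, hence on $J$.

Since $X_1\neq X_0$, the interval $J$ has a finite endpoint. As $t$ approaches it,

$$X_0\bullet\sigma_W(X_t)=X_t\bullet\sigma_W(X_t)-tg(t)$$

stays bounded by Lemma 2. So $\sigma_W(X_t)$ stays bounded while $\det X_t\to0$. This contradicts the determinant bound of Lemma 2. ∎

**Theorem 1** *Let $j\in\{2,3,4,5\}$ and $W\succ0$.*

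*a) If $W\in\mathcal U_j$ and (A1)–(A3) hold, then (2) has exactly one solution for every $\mu\in(0,\mu_0]$. It depends continuously on $\mu$.*

*b) If $W\notin\mathcal U_j$, there are data with $m=1$, satisfying (A1)–(A3) for every $\mu_0>0$, such that (2) has at least two solutions for every $\mu>0$.*

*Proof.* a) Combine a point from (A3) and a solution of (1) with the coefficients $\mu/\mu_0$ and $1-\mu/\mu_0$. This shows that $(b+\mu\Delta b,C+\mu\Delta C)$ is strictly feasible. A solution exists by Lemma 5b).

The set $\mathcal U_j$ is a cone. Hence (5) and Lemma 6 show that $X$ is unique, and $X$ determines $S$ and $y$. Continuity follows from uniqueness and Lemma 5a).

b) By Lemma 3 there are $X_1\succ0$ and $\dot X$ with $\dot X\bullet D\sigma_W(X_1)[\dot X]>0$. Consider

$$\psi(X)=(X-X_1)\bullet\big(\sigma_W(X)-\sigma_W(X_1)\big).$$

This function is positive at $X_1+t\dot X$ for small $t\neq0$, and $\psi(2X_1)=-X_1\bullet\sigma_W(X_1)/2<0$. The set $S^n_{++}\setminus\{X_1\}$ is connected, so $\psi(X_2)=0$ for some $X_2\ne X_1$.

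Put $S_i=\sigma_W(X_i)$. Since $\psi(X_2)=0$, we can choose $A_1\ne0$ and $\eta\in R$ with $A_1\bullet(X_2-X_1)=0$ and $S_1-S_2=\eta A_1$. Take

$$b=A_1\bullet X_1,\qquad \Delta b=0,\qquad C=0,\qquad \Delta C=S_1.$$

Then $(X_1,0,0)$ solves (1). For every $\mu>0$, both $(X_1,0,\mu S_1)$ and $(X_2,\mu\eta,\mu S_2)$ solve (2). In particular, (A3) holds. ∎

For the data in b), the system (2) is also solvable with the weight $I$, so they satisfy the assumptions of [12]. Thus every set of weights for which the theorem of [12] holds is contained in $\mathcal U_j$.

**Corollary 1** *Let $\Delta b=0$, $\Delta C=0$ and $W\succ0$. The system (2) is uniquely solvable for all $\mu>0$ and all strictly feasible problems satisfying (A1) if and only if $W\in\mathcal U_j$.*

*Proof.* Sufficiency follows from (5) and Lemmas 5 and 6. For necessity, use the construction above with $C=S_1$, $\Delta C=0$ and $\mu=1$. ∎

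## 4 WEIGHTED CENTRAL PATH FOR ARBITRARY WEIGHTS

### 4.1 Nondegenerate problems

We now allow every $W\succ0$ and make the following assumptions on the problem.

(A4) The conditions (1) have exactly one solution $z^*=(X^*,y^*,S^*)$, and $X^*+S^*\succ0$.

(A5) The leading principal minor of $X^*$ of order $r=\operatorname{rank}X^*$ is nonzero.

Assumption (A5) is needed only for $j=3,5$, and it is void for $r=0$. The genericity of (A4) is known [1, 5]. We include a short proof that also covers (A5).

**Lemma 7** *Fix $A_1,\dots,A_m$. For all $(b,C)$ outside a set of measure zero, (A2) implies (A4) and (A5).*

*Proof.* Write $M=M_+-M_-$ for the decomposition of $M\in S^n$ into its positive and negative parts. Put

$$\Theta(M,y)=(\mathcal AM_+,\ \mathcal A^*y+M_-).$$

Through $M=X-S$, the solutions of (1) correspond to the points of $\Theta^{-1}(b,C)$.

Let $\mathcal N$ be the set of $M$ such that $M$ is singular or $M_+$ violates (A5). The nonsingular matrices with $r$ positive eigenvalues form a connected open set. On it, the leading minor of $M_+$ of order $r$ is analytic, and it is nonzero at $\operatorname{diag}(I_r,-I_{n-r})$. So $\mathcal N$ is a null set.

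The map $\Theta$ is Lipschitz between spaces of equal dimension, so $\Theta(\mathcal N\times R^m)$ is a null set. Where $M$ is nonsingular, $\Theta$ is smooth, and its critical values form a null set by Sard's theorem. For $(b,C)$ outside these two sets, every solution of (1) is strictly complementary, satisfies (A5) and is isolated. By convexity there is at most one. ∎

**Lemma 8** *Assume (A4). If $z_k=(X_k,y_k,S_k)$ solves (4) with data $(b_k,C_k,W_k)\to(b,C,0)$ and $W_k\succ0$, then $z_k\to z^*$.*

*Proof.* By Lemma 2, $X_k\bullet S_k\to0$. So every limit point solves (1), and it suffices to prove boundedness. From

$$(X_k-X^*)\bullet(S_k-S^*)=(X_k-X^*)\bullet(C_k-C)-(y_k-y^*)^T(b_k-b)$$

we get $X_k\bullet S^*+X^*\bullet S_k=o(1+\|z_k\|)$.

If the sequence is unbounded, then along a subsequence $\|z_k\|\to\infty$ and $z_k/\|z_k\|\to\hat z=(\hat X,\hat y,\hat S)\ne0$. This limit satisfies

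$$\hat X,\hat S\succeq0,\qquad \mathcal A\hat X=0,\qquad \mathcal A^*\hat y+\hat S=0,\qquad \hat X\bullet S^*+X^*\bullet\hat S=0.$$

The linear equations give $\hat X\bullet\hat S=0$. Hence $z^*+\hat z$ is a second solution of (1), a contradiction. ∎

### 4.2 Regularity of the Fréchet derivatives

Call $\Delta z=(\Delta X,\Delta y,\Delta S)$ a *feasible direction* if $\mathcal A\Delta X=0$ and $\mathcal A^*\Delta y+\Delta S=0$. Under (A4) there is an orthonormal basis in which $X^*=\operatorname{diag}(X_B,0)$ and $S^*=\operatorname{diag}(0,S_N)$, with $X_B,S_N\succ0$. The next lemma is a form of the nonsingularity theorem of Alizadeh, Haeberly and Overton [2].

**Lemma 9** *Under (A4), a feasible direction with $\Delta X\,S^*+X^*\Delta S=0$ is zero.*

*Proof.* In block form the equation reads

$$\Delta S_{BB}=0,\qquad \Delta X_{NN}=0,\qquad \Delta X_{BN}S_N+X_B\Delta S_{BN}=0. \tag{6}$$

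Therefore $0=\Delta X\bullet\Delta S=-2\|X_B^{-1/2}\Delta X_{BN}S_N^{1/2}\|_F^2$, and both off-diagonal blocks vanish. Then $z^*+t\Delta z$ solves (1) for small $t$, so $\Delta z=0$. ∎

Square roots and Cholesky factors are not differentiable at singular matrices. For $j=3,4,5$ we avoid this difficulty by taking the factors as unknowns. Define

$$\begin{aligned}
\Psi_s(P,y,Q)&=\big(\mathcal A(P^2),\ \mathcal A^*y+Q^2,\ (PQ+QP)/2\big), && P,Q\in S^n,\\
\Psi_c(L,y,Z)&=\big(\mathcal A(LL^T),\ \mathcal A^*y+Z^TZ,\ ZL\big), && L,Z\in L^n.
\end{aligned}$$

Each is a polynomial map between spaces of equal dimension.

Assume (A4) and (A5), and split the original coordinates into the first $r$ and the last $n-r$. By (A5), no nonzero vector in $\operatorname{range}X^*=\ker S^*$ vanishes in the first $r$ coordinates. So the trailing block of $S^*$ is nonsingular. The Schur complements of the leading block of $X^*$ and of the trailing block of $S^*$ are zero by rank.

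It follows that the factorizations $X^*=L^*(L^*)^T$ and $S^*=(Z^*)^TZ^*$, with lower triangular factors having nonnegative diagonal, are unique. They have the form

$$L^*=\begin{pmatrix}L_{11}&0\\L_{21}&0\end{pmatrix},\qquad Z^*=\begin{pmatrix}0&0\\Z_{21}&Z_{22}\end{pmatrix}, \tag{7}$$

where $L_{11}$ and $Z_{22}$ have positive diagonal. By boundedness and uniqueness, $L_X\to L^*$ as $X\to X^*$, and $Z_S\to Z^*$ as $S\to S^*$. Also $Z^*L^*=0$, since $\|Z^*L^*\|_F^2=X^*\bullet S^*$.

**Lemma 10** *Under (A4), $D\Psi_s$ is nonsingular at $((X^*)^{1/2},y^*,(S^*)^{1/2})$. Under (A4) and (A5), $D\Psi_c$ is nonsingular at $(L^*,y^*,Z^*)$.*

*Proof.* We omit the stars on the factors. Let $(H,\Delta y,G)$ lie in the kernel.

For $\Psi_s$, the matrices $\Delta X=PH+HP$ and $\Delta S=QG+GQ$ form a feasible direction with $\Delta y$. Write $P=\operatorname{diag}(P_B,0)$ and $Q=\operatorname{diag}(0,Q_N)$. The equation $PG+GP+HQ+QH=0$ gives

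$$G_{BB}=0,\qquad H_{NN}=0,\qquad P_BG_{BN}+H_{BN}Q_N=0.$$

Hence $PG+HQ=0$, and $\Delta X\,S^*+X^*\Delta S=P(HQ+PG)Q=0$. Lemma 9 gives $\Delta z=0$. Now $\Delta X=0$ forces $H_{BB}=0$ and $H_{BN}=0$, while $\Delta S=0$ forces $G_{NN}=0$ and $G_{BN}=0$.

For $\Psi_c$, put $\Delta X=HL^T+LH^T$ and $\Delta S=G^TZ+Z^TG$. Since $ZL=0$ and $ZH+GL=0$,

$$\Delta X\,S^*+X^*\Delta S=L(ZH+GL)^TZ=0.$$

Again $\Delta z=0$. From $\Delta X_{11}=0$, the triangular matrix $L_{11}^{-1}H_{11}$ is skew-symmetric, so $H_{11}=0$. Then $\Delta X_{21}=0$ gives $H_{21}=0$. In the same way, $\Delta S=0$ gives $G_{22}=0$ and $G_{21}=0$. Finally,

$$0=ZH+GL=\operatorname{diag}(G_{11}L_{11},\,Z_{22}H_{22}),$$

so $G=H=0$. ∎

For $j=2$ we estimate the derivative directly. This is where the condition number of the weight enters.

**Lemma 11** *Assume (A4) and let $F(X,y,S)=(\mathcal AX,\ \mathcal A^*y+S,\ \Phi_2(X,S))$ for $X,S\succ0$. There is $\varepsilon>0$ such that $DF$ is nonsingular at every point mapped into*

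$$\mathcal H_\varepsilon=\{(b',C',W):\ \|b'-b\|<\varepsilon,\ \|C'-C\|<\varepsilon,\ \|W\|^2<\varepsilon\lambda_{\min}(W)\}.$$

*Proof.* Suppose not. Then there is a sequence of solutions of (4), each with a kernel vector $\Delta z$ of norm one, such that $(b',C')\to(b,C)$ and

$$\delta:=\omega/\sqrt\lambda=\sqrt{\kappa\omega}\to0,\qquad\text{where }\ \omega=\|W\|,\quad\lambda=\lambda_{\min}(W),\quad\kappa=\omega/\lambda.$$

We suppress the index of the sequence. Since $\sqrt\omega\le\delta$, Lemma 8 gives $(X,S)\to(X^*,S^*)$.

Write all matrices in an orthonormal eigenbasis of $X$, with the eigenvalues in decreasing order. After passing to a subsequence, the bases and the vectors $\Delta z$ converge. Let $B$ denote the first $r$ indices and $N$ the others. Then $P=X^{1/2}=\operatorname{diag}(P_B,R)$, with $P_B^2\to X_B\succ0$ and $S_{NN}\to S_N\succ0$. From $PSP=W$ and $S\succ0$ we obtain

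$$S_{BB}=O(\omega),\qquad S_{BN}=O(\sqrt\omega),\qquad R=O(\sqrt\omega),\qquad R^{-1}=O(1/\sqrt\lambda).$$

Define $H\in S^n$ by $PH+HP=\Delta X$, and put $K=HP^{-1}$. The last kernel equation is

$$-\Delta S=SK+K^TS. \tag{8}$$

The blocks $H_{BB}$ and $H_{BN}$ are bounded. Hence $K_{BB}$ and $K_{NB}$ are bounded, and $K_{BN}=O(1/\sqrt\lambda)$. The $NN$ block of (8) now gives

$$S_{NN}K_{NN}+K_{NN}^TS_{NN}=O(\sqrt\kappa).$$

The matrix $K_{NN}=H_{NN}R^{-1}$ has real spectrum. Applying (3) to $S_{NN}^{1/2}K_{NN}S_{NN}^{-1/2}$, we conclude that $K_{NN}=O(\sqrt\kappa)$. Therefore

$$\begin{aligned}
\Delta X_{NN}&=K_{NN}R^2+R^2K_{NN}^T=O(\delta),\\
\Delta S_{BB}&=O(\sqrt\omega)=O(\delta),\\
\Delta X_{BN}&=P_BH_{BN}+H_{BN}R=P_BH_{BN}+O(\delta),\\
-\Delta S_{BN}&=K_{NB}^TS_{NN}+S_{BB}K_{BN}+S_{BN}K_{NN}+K_{BB}^TS_{BN}\\
&=P_B^{-1}H_{BN}S_{NN}+O(\delta).
\end{aligned}$$

So the limit of $\Delta z$ is a nonzero feasible direction satisfying (6). This contradicts Lemma 9. ∎

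### 4.3 The existence of the path for every weight

**Theorem 2** *Let $j\in\{2,3,4,5\}$. Assume (A1) and (A4), and for $j=3,5$ also (A5). There is $\varepsilon>0$ such that (4) has exactly one solution whenever $\|b'-b\|<\varepsilon$, $\|C'-C\|<\varepsilon$, $W\succ0$ and*

$$\|W\|<\varepsilon\quad(j=3,4,5),\qquad\qquad \kappa(W)\|W\|<\varepsilon\quad(j=2).$$

*The solution is analytic in $(b',C',W)$ and tends to $z^*$ as $(b',C',W)\to(b,C,0)$.*

*Proof.* First let $j\ne2$, and put

$$(\Psi,V)=(\Psi_c,Z_W)\ \text{ for }j=3,\qquad(\Psi_s,W)\ \text{ for }j=4,\qquad(\Psi_c,V_W)\ \text{ for }j=5.$$

In each case $V$ is analytic in $W\succ0$ and tends to $0$ with $W$. A triple with $X,S\succ0$ solves (4) exactly when $\Psi$ maps its factored form, $(L_X,y,Z_S)$ or $(X^{1/2},y,S^{1/2})$, to $(b',C',V)$.

By Lemma 10, $\Psi$ maps a neighborhood $\mathcal O$ of the factored form of $z^*$ bijectively onto a neighborhood of $(b,C,0)$, with analytic inverse. By (A4) and (7), we may shrink $\mathcal O$ so that on it $P+Q\succ0$, or $L_{ii}+Z_{ii}>0$ for all $i$, respectively. For small $\varepsilon$, Lemma 8 and the continuity of the factors at $z^*$ place the factored form of every solution of (4) in $\mathcal O$. This proves uniqueness.

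For existence, take the preimage of $(b',C',V)$ in $\mathcal O$. In the Cholesky cases, $Z_{ii}L_{ii}=V_{ii}>0$ and $Z_{ii}+L_{ii}>0$, so both diagonals are positive. For $j=4$, let $Px=\lambda x$ with $\|x\|=1$. Then $\lambda\,x^TQx=x^TWx>0$ and $\lambda+x^TQx>0$, so $\lambda>0$. Thus $P\succ0$, and likewise $Q\succ0$. In every case the preimage is the factored form of a solution of (4).

Now let $j=2$. Take $\varepsilon$ small enough for Lemma 11 and for the case $j=4$. The latter shows that $\mathcal H_\varepsilon\subset\mathcal D$. By Lemmas 5a) and 11, the map $F:F^{-1}(\mathcal H_\varepsilon)\to\mathcal H_\varepsilon$ is a proper local analytic diffeomorphism. The open set $\mathcal H_\varepsilon$ is convex, because $\|W\|^2$ is convex and $\lambda_{\min}(W)$ is concave. Hence all fibers have the same finite cardinality.

The equations $\Phi_2(X,S)=\nu I$ and $\Phi_4(X,S)=\sqrt\nu I$ both say $S=\nu X^{-1}$. By the case $j=4$, the fiber over $(b,C,\nu I)$ is a single point for small $\nu$. So every fiber is a single point.

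The convergence statement is Lemma 8. ∎

**Corollary 2** *Under the assumptions of Theorem 2, and hence for almost all $(b,C)$ satisfying (A2), the following holds for all $\Delta b$ and $\Delta C$.*

*a) For every $W\succ0$ there is $\mu_1>0$ such that (2) has exactly one solution for each $\mu\in(0,\mu_1)$. These solutions form an analytic path converging to $z^*$. The number $\mu_1$ depends on $W$ only through $\|W\|$ for $j=3,4,5$, and only through $\kappa(W)\|W\|$ for $j=2$.*

*b) Assume also (A3). For almost every $W\succ0$, the set of solutions $(X,y,S,\mu)$ of (2) has exactly one connected component on which $\inf\mu=0$. This component is a nonsingular analytic curve, and $\mu$ takes every value in $(0,\mu_0]$ on it.*

*Proof.* For a), apply Theorem 2 to the data $(b+\mu\Delta b,\ C+\mu\Delta C,\ \phi_j(\mu)W)$.

For b), consider the points $(X,y,S,\mu)$ with $X,S\succ0$ and $\mu>0$ that satisfy the linear equations of (2). They form an open subset of an affine space of dimension $\dim S^n+1$. By Sard's theorem, almost every $W$ is a regular value of $\Phi_j(X,S)/\phi_j(\mu)$ on this set. For such $W$ the solutions form a one-dimensional analytic manifold.

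We may take $\mu_1\le\mu_0$. By a), exactly one component $\Gamma$ meets $\{\mu<\mu_1\}$. It is not compact, so it is homeomorphic to $R$. Suppose that $\mu<\mu_0$ on $\Gamma$. Then $\Gamma\cap\{\mu\ge\mu_1/2\}$ is nonempty, and it is compact by Lemma 5a). Its complement in $\Gamma$ is connected by a). This is impossible in $R$. ∎

### 4.4 Sharpness of the assumptions

By Theorem 1b), Corollary 2a) fails under (A1)–(A3) alone. We show that (A5) cannot be omitted, and that the exponent of $\kappa(W)$ in Theorem 2 cannot be lowered.

Let $n=3$, choose an index $k$, and let $B$ consist of the other two. Put $a=(1,-1)^T$ and $u=(1,1)^T$. For a matrix $D\succ0$ of order two consider

$$\min\{X_{kk}:\ X_{BB}=D,\ a^TX_{Bk}=0,\ X\succeq0\}. \tag{9}$$

The dual equations say that $S_{kk}=1$ and that $S_{Bk}$ is a multiple of $a$. With respect to the splitting $(B,k)$, the only solution of (1) has $X^*=\operatorname{diag}(D,0)$ and $S^*=\operatorname{diag}(0,1)$. So (A1) and (A4) hold.

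Changing the sign of the $k$-th coordinate preserves feasibility and commutes with every $\Phi_j$. Hence a strictly feasible pair with $X_{Bk}\ne0$ and $\Phi_j(X,S)_{Bk}=0$ yields two different solutions with the same weight.

**Example 1** ($j=3,5$). Take $k=2$ and $D=I$. Then $X^*=\operatorname{diag}(1,0,1)$ violates (A5). Let $X=LL^T$, where

$$L=\begin{pmatrix}1&0&0\\ \frac12&1&0\\0&\frac12&\frac{\sqrt3}2\end{pmatrix},\quad
S=\begin{pmatrix}5&\frac12&-\frac74\\ \frac12&1&-\frac12\\-\frac74&-\frac12&1\end{pmatrix},\quad
V=\begin{pmatrix}\frac{\sqrt7}2&0&0\\0&\frac{\sqrt3}2&0\\-2&0&\frac{\sqrt3}2\end{pmatrix}.$$

Multiplication shows that $L^TSL=V^TV$. The pair $(X,S)$ is strictly feasible, with $X_{Bk}=u/2$. The weights $\Phi_3(X,S)=V^TV$ and $\Phi_5(X,S)=(V+V^T)/2$ are positive definite and have zero $Bk$ block.

With $E=\operatorname{diag}(1,\sqrt\mu,1)$, the pair $(EXE,\ \mu E^{-1}SE^{-1})$ is strictly feasible, and its value of $\Phi_j$ is $\phi_j(\mu)\Phi_j(X,S)$. So for these fixed weights, the system (2) with $\Delta b=0$ and $\Delta C=0$ has at least two solutions for every $\mu>0$.

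**Example 2** ($j=2$). Take $k=3$ and $D=P_0^2$, where $P_0=\operatorname{diag}(1,4)$. Fix $\rho\in(0,1)$ and put

$$Y=\begin{pmatrix}2&-3\\-3&5\end{pmatrix}\succ0,\qquad
X=\begin{pmatrix}P_0^2&\xi u\\ \xi u^T&\rho^2\end{pmatrix},\qquad
S=\begin{pmatrix}\theta Y&\xi\eta a\\ \xi\eta a^T&1\end{pmatrix}.$$

With $h=(P_0+\rho I)^{-1}u$ we have

$$X^{1/2}=\begin{pmatrix}P_0&\xi h\\ \xi h^T&\rho\end{pmatrix}+O(\xi^2)\qquad(\xi\to0).$$

The condition $\xi^{-1}\Phi_2(X,S)_{Bk}=0$ is a linear system for $(\theta,\eta)$ whose coefficients extend continuously to $\xi=0$. At $\xi=0$ it is equivalent to

$$\theta Yh+\eta\rho a=-\rho P_0^{-1}h.$$

This system is nonsingular, because $u^Ta=0$ and $u^TYh=(\rho-2)/((1+\rho)(4+\rho))\ne0$. Its solution has

$$\theta=\theta_0=\frac{\rho(17+5\rho)}{4(2-\rho)}>0.$$

For small $\xi\ne0$ we therefore obtain a strictly feasible pair with $X_{Bk}\ne0$ and $\Phi_2(X,S)_{Bk}=0$. As $\xi\to0$, its weight tends to $\operatorname{diag}(\theta_0P_0YP_0,\ \rho^2)$.

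Letting $\rho\downarrow0$, we find weights with $\|W\|=O(\rho)$ and $\kappa(W)=O(1/\rho)$ for which (4) has at least two solutions in the fixed problem (9). Hence the condition $\kappa(W)\|W\|<\varepsilon$ in Theorem 2 cannot be replaced by $\kappa(W)^\alpha\|W\|<\varepsilon$ for any $\alpha<1$.

## REFERENCES

[1] F. Alizadeh, J.-P. Haeberly, M. Overton, Complementarity and Nondegeneracy in Semidefinite Programming, Math. Programming, 77, 111-128, 1997.

[2] F. Alizadeh, J.-P. Haeberly, M. Overton, Primal-Dual Interior-Point Methods for Semidefinite Programming: Convergence Rates, Stability and Numerical Results, SIAM J. on Optimization, 8, 746-768, 1998.

[3] X. Chi, M.S. Gowda, J. Tao, The Weighted Horizontal Linear Complementarity Problem on a Euclidean Jordan Algebra, J. Global Optimization, 73, 153-169, 2019.

[4] C.B. Chua, A New Notion of Weighted Centers for Semidefinite Programming, SIAM J. on Optimization, 16, 1092-1109, 2006.

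[5] M. Dür, B. Jargalsaikhan, G. Still, Genericity Results in Linear Conic Programming: A Tour d'Horizon, Math. Oper. Res., 42, 77-94, 2017.

[6] Z. Lu, R.D.C. Monteiro, Error Bounds and Limiting Behavior of Weighted Paths Associated with the SDP Map $X^{1/2}SX^{1/2}$, SIAM J. on Optimization, 15, 348-374, 2004.

[7] A. Mohammad-Nezhad, P. Sampourmahani, T. Terlaky, Ramification of Weighted Central Paths and Super-linear Interior-Point Methods for Semi-definite Optimization, arXiv:2611.07080, 2026.

[8] R.D.C. Monteiro, J.-S. Pang, On Two Interior-Point Mappings for Nonlinear Semidefinite Complementarity Problems, Math. Oper. Res., 23, 39-60, 1998.

[9] R.D.C. Monteiro, T. Tsuchiya, Polynomial Convergence of a New Family of Primal-Dual Algorithms for Semidefinite Programming, SIAM J. on Optimization, 9, 551-577, 1999.

[10] R.D.C. Monteiro, P. Zanjácomo, General Interior-Point Maps and Existence of Weighted Paths for Nonlinear Semidefinite Complementarity Problems, Math. Oper. Res., 25, 381-399, 2000.

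[11] M. Preiss, J. Stoer, Analysis of Infeasible-Interior-Point Paths Arising with Semidefinite Linear Complementarity Problems, Math. Programming, 99, 499-520, 2004.

[12] M. Trnovská, Existence of Weighted Interior-Point Paths in Semidefinite Programming, Mathematical Methods in Economics and Industry, Herľany, 2007.

[13] M. Trnovská, Limiting Behavior and Analyticity of Two Special Types of Infeasible Weighted Central Paths in Semidefinite Programming, Acta Math. Univ. Comenianae, 79, 111-127, 2010.

[14] L. Tunçel, H. Wolkowicz, Strengthened Existence and Uniqueness Conditions for Search Directions in Semidefinite Programming, Linear Algebra Appl., 400, 31-60, 2005.
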